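# When Are First-Order Invariant Networks on Grids Universal?

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order invariant network stores only scalar channels at each input position. Maron et al. (2019) asked for which permutation groups such networks are universal. We settle this question for the translations and rotations of periodic square and hexagonal grids, where the networks are CNNs with rotation-symmetric filters. On an $n\times n$ grid with quarter turns, they are universal exactly when $n$ is divisible by none of $3,4,5$. The forbidden divisors are $2,3$ for threefold rotations and $2,3,5,7$ for sixfold rotations. Every obstruction arises from a linear map that repeats a small tile. We also settle the question for all transitive groups of prime degree. Finally, for every point group in every dimension, we prove universality when $n$ has no small prime factor, and deduce universality for zero-padded images.

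## 1 INTRODUCTION

### 1.1 Background

There are two standard ways to make a convolutional network respect rotations. Group convolutions store one feature for every position and orientation (Cohen and Welling, 2016; Hoogeboom et al., 2018). The cheaper way stores one feature per position and makes each filter rotation-symmetric. The cheaper networks perform worse in experiments (Weiler and Cesa, 2019). One symmetric filter cannot detect the orientation of an edge, but this does not tell us whether a deep network of such filters loses information.

### 1.2 First-Order Networks and Tiling

Networks of the second kind are called *first-order*. Maron et al. (2019) asked which permutation groups have universal first-order networks, and proved that the group must be 2-closed. This condition was recently shown to be insufficient (arXiv:2612.49868). Neither result decides the question for rotations of large grids, because those groups are 2-closed (Section 5.1).

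We start from an idea of Karjol, Kashyap and Prathosh (2023). A linear map that repeats a short signal periodically turns a model invariant under a large group into one invariant under a small group. They use this to discover an unknown subgroup. We use it to transfer obstructions from a small tile to every grid that the tile covers. Most of our work goes into the converse, which says that for planar rotations there are no other obstructions.

### 1.3 Contributions

- We determine, for every $n$ and every rotation group of a planar lattice, whether first-order networks on the $n\times n$ periodic grid are universal (Theorem 4.6).
- We show that a transitive group of prime degree has universal first-order networks if and only if it is 2-closed (Theorem 4.5).
- We prove universality for $A\rtimes P$ whenever $A$ is abelian and all prime factors of $|A|$ exceed $|P|^3$ (Theorem 4.7).
- We deduce that symmetric filters are universal on suitably zero-padded images, in every dimension and with reflections allowed (Corollary 4.7.1).

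We do not classify all permutation groups. Section 5.4 states what remains open.

## 2 PRIOR WORK

### 2.1 Universality of Invariant Networks

First-order networks are universal for the symmetric group (Zaheer et al., 2017) and for regular actions, such as translations alone (Ravanbakhsh, 2020). Ravanbakhsh also proves universality for any finite group once a hidden layer is indexed by the group itself. Maron et al. (2019) prove universality with high-order tensors and give the necessary condition above. The counterexample in arXiv:2612.49868 is a 2-closed group whose first-order networks confuse a six-cycle with two triangles. These last two papers are the closest to ours.

### 2.2 Equitable Partitions

Lemma 4.1 adapts the known link between message passing and color refinement (Morris et al., 2019; Xu et al., 2019). Describing equitable partitions by doubly stochastic matrices goes back to Tinhofer (1986) and Godsil (1997). Rigidity of association schemes whose valencies are small relative to their size appears in Muzychuk and Ponomarenko (2012), and Corollary 4.4.1 is in that spirit.

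We borrow three algebraic tools:

- Galois conjugation of Fourier coefficients, as in Grünbaum and Moore (1995).
- Degrees of polynomials modulo $p$, as in proofs of Burnside's theorem (Müller, 2005).
- A theorem on minimal value sets (Carlitz et al., 1961).

### 2.3 Symmetry through Linear Maps

Karjol et al. (2023) pass from $\mathbb Z_n$ to $\mathbb Z_k$, for $k\mid n$, using a stack of identity matrices. Their general theorem requires group elements that keep a point in the range of the linear map to act as elements of the smaller group. Lemma 4.3 follows this pattern. They do not study first-order universality.

## 3 PRELIMINARIES

Let a finite group $G$ act transitively, not necessarily faithfully, on a set $\Omega$ of size $N$. The *density* of $C\subseteq\Omega$ is $|C|/N$.

1. **Layers and 2-closure.** An *orbital* is an orbit of $G$ on $\Omega^2$. A *layer* is a linear map of $\mathbb C^\Omega$ that commutes with $G$. The layers are spanned by the 0–1 matrices of the orbitals. The action is *2-closed* if every permutation that preserves each orbital is induced by $G$.

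2. **First-order network.** Such a network applies equivariant affine maps $(\mathbb R^\Omega)^a\to(\mathbb R^\Omega)^b$ and pointwise ReLUs to an input $u\in\mathbb R^\Omega$. It then sums each channel and applies a multilayer perceptron. We call $G$ *universal* if these networks approximate every continuous invariant function uniformly on compact sets.

3. **Affine groups.** Let $A$ be a finite abelian group, and let $P$ be a group of order $k$ acting on it by automorphisms. Then $A\rtimes P$ acts on $\Omega=A$ by $x\mapsto qx+b$. We write the dual group $\hat A$ additively, with characters $e_\chi$ satisfying $e_{q\chi}(qx)=e_\chi(x)$, and expand $u=\sum_\chi\hat u(\chi)e_\chi$. The layers are the convolutions with $P$-invariant filters. Equivalently, they are the Fourier multipliers that are constant on $P$-orbits.

4. **Grid groups.** For $k\in\{3,4,6\}$, put $\zeta=e^{2\pi i/k}$, $\mathcal O=\mathbb Z[\zeta]$ and
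$$G_{k,n}=(\mathcal O/n\mathcal O)\rtimes\langle\zeta\rangle .$$
The grid is square for $k=4$ and hexagonal otherwise. Put $G_{1,n}=\mathbb Z_n^2$ and $G_{2,n}=\mathbb Z_n^2\rtimes\{\pm1\}$.

5. **Matching.** Take two partitions of $\Omega$ into nonempty cells $C_1,\dots,C_D$ and $C'_1,\dots,C'_D$. Let $V,V'$ be the algebras of complex functions constant on their cells, and let $\theta:V\to V'$ send $1_{C_j}$ to $1_{C'_j}$. The partitions form a *matching* if every layer preserves $V$ and $V'$ and commutes with $\theta$. The matching is *realized* if some $g\in G$ satisfies $gC_j=C'_j$ for all $j$.

The all-ones matrix is a layer, so a matching has $|C_j|=|C'_j|$. Let $E$ be the orthogonal projection onto $V$ and put $X=\theta E$. Then
$$X(y,x)=\begin{cases}1/|C_j| & \text{if } x\in C_j,\ y\in C'_j \text{ for some } j,\\ 0&\text{otherwise.}\end{cases}$$
This matrix is doubly stochastic. It commutes with all layers, since the adjoint of a layer is a layer. An element $g$ realizes the matching exactly when $X(gx,x)>0$ for all $x$.

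Table 1 lists the remaining notation.

**Table 1: Notation for affine groups**

| Symbol | Description |
|---|---|
| $\Sigma,\Sigma'$ | Spectra of $V,V'$: the unions of the Fourier supports of their elements |
| $\Sigma^q$ | Elements of $\Sigma$ fixed by $q\in P$ |
| $V_S$ | Functions in $V$ with Fourier support in $S\subseteq\hat A$ |
| $P_B$ | Stabilizer in $P$ of a subgroup $B\le A$ |
| $H_B$ | The group $(A/B)\rtimes P_B$, acting on the tile $A/B$ |

## 4 PROPOSED WORK

### 4.1 Problem statement

We want to determine the pairs $(k,n)$ for which $G_{k,n}$ is universal. We first translate universality into a property of matchings.

**Lemma 4.1.** *All first-order networks agree on $u$ and $u'$ if and only if some matching has $u\in V$ and $\theta u=u'$. Consequently, $G$ is universal if and only if every matching is realized.*

*Proof.* The map $\theta$ commutes with layers and pointwise functions, fixes constants and preserves sums. So all networks agree on $u$ and $\theta u$.

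Conversely, suppose all networks agree on $u,u'$. Color each position of each input by the values that all hidden channels of all networks take there. There are only $2N$ positions, so finitely many channels distinguish the colors. Running these in parallel and applying a pointwise perceptron makes the indicator of each color a channel.

Summing this channel shows that the color occurs equally often in the two inputs. Applying an orbital matrix to it gives another channel, which is therefore the same function of the color on both inputs. Hence the color classes form a matching. The input is itself a channel, so $\theta u=u'$.

If all matchings are realized, the summed channels separate orbits. By Stone–Weierstrass, polynomials in them are dense on compact subsets of the orbit space, and the final perceptron approximates these polynomials. If a matching is not realized, choose a real $u\in V$ with distinct values on distinct cells. Then $\theta u\notin Gu$, so the distance to the orbit $Gu$ cannot be approximated. ∎

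A matching into singletons is the same thing as a permutation preserving all orbitals. Lemma 4.1 thus recovers the necessity of 2-closure.

For affine groups we study a matching through its spectrum. Call a pair $(\chi,\psi)$ in $\hat A$ *free* if there are no $q,q'\in P$ with
$$(q-1)\chi=(1-q')\psi\neq0. \tag{1}$$

**Lemma 4.2.** *A matching for $A\rtimes P$ has the following properties.*

(a) *$V=\bigoplus_O V_O$ and $\theta V_O=V'_O$, where $O$ runs over the $P$-orbits. Thus $\Sigma$ and $\Sigma'$ meet the same orbits, and they meet at most $D$ of them.*

(b) *If $\gcd(j,N)=1$, then $j\Sigma=\Sigma$ and $\dim V_{jO}=\dim V_O$. In particular, if $\chi\in\Sigma$, then $\Sigma$ contains every generator of $\langle\chi\rangle$.*

(c) *If $(\chi,\psi)$ is free, $u\in V_{P\chi}$ and $v\in V_{P\psi}$, then $\widehat{uv}(\chi+\psi)=\hat u(\chi)\hat v(\psi)$. Thus $\Sigma$ is closed under sums of free pairs.*

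(d) *For a $P$-invariant subgroup $\Gamma\le\hat A$, the restriction $\theta:V_\Gamma\to V'_\Gamma$ is a matching of coarser partitions, with spectra $\Sigma\cap\Gamma$ and $\Sigma'\cap\Gamma$.*

*Proof.* Projection onto the characters of one orbit is a layer, which gives (a). The space $V$ is spanned by rational vectors, so (b) follows by applying the automorphism of $\mathbb Q(e^{2\pi i/N})$ that raises $N$-th roots of unity to the power $j$.

For (c), freeness says that $(\chi,\psi)$ is the only pair in $P\chi\times P\psi$ with sum $\chi+\psi$. For (d), $V_\Gamma$ is a unital subalgebra of $V$, so it consists of the functions constant on the cells of a coarser partition. Now apply (a). ∎

For a subgroup $B\le A$, define the *tiling map* $M:\mathbb C^{A/B}\to\mathbb C^A$ by $(Mu)(x)=u(x+B)$. Its range consists of the functions with Fourier support in the annihilator $B^\perp$.

**Lemma 4.3 (Tiling).** *Let $G=A\rtimes P$ and $\Lambda=B^\perp$.*

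(a) *If $G$ is universal, then $H_B$ is 2-closed.*

(b) *Suppose $\Lambda$ is $P$-invariant or has prime order. Then a $G$-matching with $\Sigma,\Sigma'\subseteq\Lambda$ is the image under $M$ of an $H_B$-matching, and it is realized whenever that matching is.*

*Proof.* A $P$-invariant multiplier restricts to a $P_B$-invariant multiplier on $\Lambda$. So $M$ carries $H_B$-matchings to $G$-matchings.

For (a), let $\pi$ preserve the orbitals of $H_B$. It gives a $G$-matching whose cells are the cosets of $B$. An element $x\mapsto qx+b$ realizing this matching permutes the cosets. Hence $q\in P_B$, and $\pi$ is induced by $H_B$.

Under either hypothesis in (b), if $0\ne\chi\in\Lambda$ and $q\chi\in\Lambda$, then $q\Lambda=\Lambda$. So every $P_B$-invariant multiplier on $\Lambda$ extends to a $P$-invariant one, and the matching descends to $A/B$. Every element of $H_B$ lifts to $G$. ∎

Next we show that an unrealized matching cannot have a small cell. Put $t(g)=\sum_zX(gz,z)\ge0$, and let $\operatorname{fix}(g)$ be the number of fixed points of $g$.

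**Lemma 4.4 (Trace identity).** *For every matching and all $x,y\in\Omega$,*
$$\sum_{g:\,gx=y}t(g)=\sum_{g\in G}\operatorname{fix}(g)\,X(y,gx). \tag{2}$$

*Proof.* Since $X$ commutes with all layers, the double commutant theorem makes it a linear combination of the permutation matrices of $G$. Both sides of (2) are linear in $X$. For the matrix of $g_0$, both equal $\sum_{g:\,gx=y}\operatorname{fix}(g_0^{-1}g)$. ∎

Now let $G=A\rtimes P$. Let $\Pi_q$ be the projection onto the characters fixed by $q$, which is averaging over $(1-q)A$. The elements with linear part $q$ contribute the following amount to the right side of (2):
$$c_q(y,x):=\sum_{a\in A}X\big(y,x+(1-q)a\big)=N\,(X\Pi_q)(y,x)=\sum_{\chi\in\Sigma^q}(Xe_\chi)(y)\,\overline{e_\chi(x)} .$$
The last equality holds because $Xe_\chi=0$ for $\chi\notin\Sigma$. Since $|Xe_\chi|\le1$, we have $0\le c_q\le|\Sigma^q|$. If $\Sigma^q=\Sigma$, then $c_q=NX$.

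**Corollary 4.4.1.** *Consider an unrealized matching for $A\rtimes P$, and put $s=\sum_{q:\,\Sigma^q\ne\Sigma}|\Sigma^q|$. Then $t(g)\le s$ for all $g$, and*
$$NX(y,x)+\sum_{q\ne1}c_q(y,x)=\sum_{g:\,gx=y}t(g)\le ks. \tag{3}$$
*In particular, $N/|C_j|\le ks$ for every cell, and $D\le ks$. If $1-q$ is invertible on $A$ for all $q\ne1$, these two bounds hold with $(k-1)^2$ in place of $ks$.*

*Proof.* Given $g$, choose $x$ with $X(gx,x)=0$ and apply (2) with $y=gx$. The terms $c_q$ with $\Sigma^q=\Sigma$ vanish, so $t(g)\le s$. Exactly $k$ elements send any given $x$ to any given $y$, which proves (3). For the bounds, take $x\in C_j$ and $y\in C'_j$, and note that some cell has density at most $1/D$. In the invertible case, $c_q=1$ for $q\neq1$ and $s\le k-1$. ∎

This leaves matchings with few cells. On a tile of prime size we can determine all of them.

**Theorem 4.5 (Prime degree).** *Let $p$ be prime and let $P$ be a proper subgroup of $\mathbb F_p^\times$. Every matching for $\mathbb F_p\rtimes P$ is realized, and it has a singleton cell if $D\ge2$. Consequently, a transitive group of prime degree is universal if and only if it is 2-closed.*

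*Proof.* We have $k\mid p-1$ and $2k\le p-1$, and we may assume $D\geq2$. Let $W,W'$ be the algebras of $\mathbb F_p$-valued functions constant on the cells, viewed as polynomials of degree less than $p$. The map $\theta$ induces an algebra isomorphism $W\to W'$ that commutes with all integer layers. One such layer is
$$\Delta u(x)=\sum_{c\in P}\big(u(x+c)-u(x)\big)=k\sum_{1\le j\le (p-1)/k}\frac{u^{(jk)}(x)}{(jk)!}.$$
It kills polynomials of degree below $k$ and lowers every other degree by exactly $k$.

Let $S$ be the set of degrees of nonzero elements of $W$, so $|S|=D$. It is closed under sums that stay below $p$, and under subtracting $k$ from elements that are at least $k$. Hence $S\cap[0,k)$ contains all residues of $S$ modulo $k$ and is a subgroup of $\mathbb Z_k$. Let $\ell\mid k$ generate this subgroup, with $\ell=k$ if it is trivial.

All elements of $S$ are multiples of $\ell$, and $\ell\in S$ because $D\ge2$. Choose a monic $f\in W$ of degree $\ell$. Its powers $1,f,\dots,f^{(p-1)/\ell}$ form a basis of $W$. So the cells are the fibers of $f$, and $f$ takes exactly $D=1+(p-1)/\ell$ values.

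By Lemma A.1, $f=(x-a)^\ell+b$. Thus $\{a\}$ is a cell, and it is the only singleton cell if $\ell\ge2$. The same applies to $W'$, with the same $\ell$. After translating each partition, we may assume that $\{0\}$ is matched to $\{0\}$ and that $x^\ell$ generates both $W$ and $W'$.

Put $v=\theta(x^\ell)$. It is nonconstant and $\Delta v$ is constant, so $\deg v=m\ell$ with $1\le m\le k/\ell$. The least $j$ with $\Delta(v^j)\ne0$ is $\lceil k/(m\ell)\rceil$, because the powers up to that one have degree below $2k$. The corresponding number for $x^\ell$ is $k/\ell$. These numbers are equal, which forces $m=1$. Since $v(0)=0$, we get $v=\lambda x^\ell$.

The indicator of each $P$-orbit is the image of $1_{\{0\}}$ under an integer layer, so $\theta$ fixes it. Hence $\theta$ fixes $x^k$, and $\lambda^{k/\ell}=1$. Therefore $\lambda=c^\ell$ for some $c\in P$, and $(\theta u)(x)=u(cx)$ for all $u\in W$. The matching is realized.

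By Burnside's theorem, a transitive group of degree $p$ is either conjugate to one of these groups or 2-transitive (see Müller, 2005). A 2-transitive group is 2-closed only if it is $S_p$, and $S_p$ realizes every matching. ∎

We can now prove the main result.

**Theorem 4.6 (Planar rotations).** *The groups $G_{1,n}$ and $G_{2,n}$ are universal for all $n$. For the other rotation groups:*

- *$G_{3,n}$ is universal if and only if $n$ is divisible by neither $2$ nor $3$.*
- *$G_{4,n}$ is universal if and only if $n$ is divisible by none of $3,4,5$.*
- *$G_{6,n}$ is universal if and only if $n$ is divisible by none of $2,3,5,7$.*

*Equivalently, $G_{k,n}$ is universal if and only if $H_B$ is 2-closed for every subgroup $B$.*

*Proof of necessity.* By Lemma 4.3(a), it suffices to find, for each forbidden divisor, a tile $A/B$ on which $H_B$ is not 2-closed. There are three kinds.

(i) Use the field $\mathcal O/(2)=\mathbb F_4$ if $k\in\{3,6\}$ and $2\mid n$. Use $\mathcal O/(2+i)=\mathbb F_5$ if $k=4$ and $5\mid n$. Use $\mathcal O/(2+\zeta)=\mathbb F_7$ if $k=6$ and $7\mid n$. In each case $H_B$ acts as the full affine group of the field. This group is 2-transitive and is not the symmetric group.

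(ii) Use $\mathcal O/(p)=\mathbb F_{p^2}$ if $p\mid n$ and $(k,p)$ is $(4,3)$ or $(6,5)$. Since $k=p+1$, every nonzero $z$ has $z^{p-1}\in P$. So the additive map $z\mapsto z^p$ preserves every orbital. It fixes $0$ and $1$ without being the identity, so it is not induced by $H_B$.

(iii) If $k=4$ and $4\mid n$, use $\mathcal O/(2+2i)$ with the subgroup $I=\{0,2\}$. The $P$-orbits outside $I$ are $\{\pm1,\pm i\}$ and $\{1\pm i\}$. If $k\in\{3,6\}$ and $3\mid n$, use $\mathcal O/(3)$ with $I=(\sqrt{-3})$. Here the cube roots of unity form the coset $1+I$, and all elements outside $I$ are units.

In both cases of (iii), each $P$-orbit outside $I$ is a union of cosets of $I$. The permutation that translates $I$ by a nonzero element of $I$ and fixes everything else therefore preserves all orbitals. It fixes six of the eight or nine points. A nonempty fixed set of an affine map is a coset of a subgroup, so this permutation is not affine. ∎

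*Proof of sufficiency.* Suppose there is an unrealized matching.

**Step 0: $k\le2$.** This step applies to any abelian $A$. If $k=1$, then $s=0$, contradicting $D\le ks$.

Let $P=\{\pm1\}$ and $q=-1$. Each $\chi\in\Sigma^q$ is an orbit by itself, so $e_\chi\in V$. Multiply (3) by $X(y,x)/N$ and sum over $x,y$. Since $X$ is an isometry on $V$, we obtain
$$D+|\Sigma^q|=\|X\|_F^2+\|X\Pi_q\|_F^2\le2s\le2|\Sigma^q| .$$
So the characters in $\Sigma^q$ span $V$. Then $\Sigma^q=\Sigma$ and $s=0$, again a contradiction.

**Step 1: the spectrum meets few orbits.** Let $k\in\{3,4,6\}$. Then $n=m$, or $k=4$ and $n=2m$, where all prime factors of $m$ are at least $5,7,11$ for $k=3,4,6$ respectively.

The ring $\mathcal O$ is a principal ideal domain, so $\operatorname{Hom}_{\mathbb Z}(\mathcal O,\mathbb Z)$ is a free $\mathcal O$-module of rank one. We may therefore identify
$$\hat A=T\oplus\mathcal O/m\mathcal O,$$
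with $P$ acting by multiplication by the $k$-th roots of unity. Here $T=0$ if $n=m$, and $T=\mathcal O/2\mathcal O$ otherwise. For $q\ne1$, the norm of $1-q$ is at most $4$, so $1-q$ is invertible modulo $m$.

Write $\tilde\chi$ for the projection of $\chi$ to $\mathcal O/m\mathcal O$, and $\tilde\Sigma$ for the projection of $\Sigma$. If $\tilde\chi\ne0$ and $(\tilde\chi,\tilde\psi)$ is free, then $(\chi,\psi)$ is free, since (1) would force $q=1$. So $\tilde\Sigma$ inherits the closure properties in Lemma 4.2(b,c).

Let $\sigma=|\Sigma\cap T|$, and let $\nu$ be the number of nonzero orbits meeting $\tilde\Sigma$. If $\chi\in\Sigma$ and $\tilde\chi\neq0$, then $\Sigma$ contains $\chi+(\Sigma\cap T)$. These $\sigma$ elements lie in different orbits, so $D\ge1+\sigma\nu$.

Every character fixed by some $q\neq1$ lies in $T$, so $s\le(k-1)\sigma$. Corollary 4.4.1 gives $D\le4$, $D\le12\sigma$ and $D\le25$ for $k=3,4,6$. Hence
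$$\nu\le3\ \ (k=3),\qquad\nu\le11\ \ (k=4),\qquad\nu\le24\ \ (k=6). \tag{4}$$

**Step 2: $\tilde\Sigma$ has prime exponent.** Suppose $\chi\in\tilde\Sigma$ has composite order, with least prime factor $p$. Then $\langle\chi\rangle$ has at least $p(p-1)$ generators, all in $\tilde\Sigma$. For $k=3$ this gives $\nu\ge20/3$, contradicting (4).

Let $k=4$ or $6$. If $\zeta\chi\notin\langle\chi\rangle$, each orbit contains at most two generators, so $\nu\ge21$ or $\nu\ge55$ respectively. If $\zeta\chi\in\langle\chi\rangle$, the minimal polynomial of $\zeta$ has a root modulo $p$, so $p\ge13$. Then $\nu\ge156/k\geq26$. Both cases contradict (4).

Two elements of different prime orders form a free pair, and their sum has composite order. So $\tilde\Sigma$ lies in the $p$-torsion for a single prime $p$, or is zero. We identify this torsion with the plane $\mathcal O/p\mathcal O$ over $\mathbb F_p$. If $\tilde\Sigma$ is nonzero, it is a union of lines through $0$.

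**Step 3: two lines force the whole plane.** Let $\chi,\psi\in\tilde\Sigma$ span different lines. If $(\chi,j\psi)$ is not free for some $j\in\mathbb F_p^\times$, then
$$j\psi=\rho\chi,\qquad\rho=\frac{q-1}{1-q'},\qquad q,q'\neq1,\quad q\ne q'.$$
The ring $\mathcal O/p\mathcal O$ is a field or $\mathbb F_p\times\mathbb F_p$. If $\chi$ is not a unit, its line is an ideal, and no such $j$ exists.

If $\chi$ is a unit, then $\rho\in\mathbb F_p^\times\psi/\chi$, so $\rho/\bar\rho$ does not depend on $j$. Here the bar is complex conjugation on $\mathcal O$. A direct calculation gives $\rho/\bar\rho=q/q'$. This leaves at most $k-2$ pairs $(q,q')$, and so at most $k-2$ values of $j$. For every other $j$ we have $\chi+j\psi\in\tilde\Sigma$. Thus $\tilde\Sigma$ misses at most $k-2$ lines.

Fix $\tau\ne0$ in the plane, and consider the $p^2$ pairs $(\xi,\tau-\xi)$. At most $2(k-2)(p-1)+2$ of them have an entry outside $\tilde\Sigma\setminus\{0\}$. A pair that is not free satisfies $(q-q')\xi=(1-q')\tau$ for some distinct $q,q'\ne1$, which accounts for at most $(k-1)(k-2)$ more.

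For $(k,p)=(3,5),(4,7),(6,11)$ the totals are $12,32,102$. Each is less than $p^2$, and the margin grows with $p$. Hence $\tau\in\tilde\Sigma$.

So $\nu=(p^2-1)/k$. By (4), the only possibility is $k=6$ and $p=11$.

**Step 4: the case $k=6$, $p=11$.** Here $\Sigma$ is the whole plane, with $20$ nonzero orbits. Multiplication by $\mathbb F_{11}^\times$ groups these into classes of five. Since $D\le25$, Lemma 4.2(b) forces $\dim V_O=1$ for each of them. Let $u_O$ span $V_O$. Its Fourier coefficients on $O$ are all nonzero. Define
$$r(\chi)=\hat u_O(\zeta\chi)/\hat u_O(\chi)\quad(\chi\in O),\qquad r(0)=1 .$$

Call $\tau$ *good* for $\chi\neq0$ if $\tau\notin\{0,-\chi\}$ and $(\tau,\chi)$ is free. By (1), at most $22$ elements are not good. If $\tau$ is good, applying Lemma 4.2(c) to $(\tau,\chi)$ and $(\zeta\tau,\zeta\chi)$ gives $r(\tau+\chi)=r(\tau)r(\chi)$.

Let $\chi,\psi\ne0$. Since $66<121$, we can choose $\tau$ so that $\tau$ is good for $\chi$, $\tau+\chi$ is good for $\psi$, and $\tau$ is good for $\chi+\psi$ if that sum is nonzero. Then
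$$r(\tau)r(\chi)r(\psi)=r(\tau+\chi+\psi)=r(\tau)r(\chi+\psi).$$
So $r$ is a character of $\Sigma$.

As $\zeta-1$ is invertible, there is $x_0\in A$ with $r(\chi)=e_{(\zeta-1)\chi}(-x_0)$. Each $u_O$ is therefore a multiple of $\sum_{\chi\in O}e_\chi(x-x_0)$. Summing over all orbits shows that $V$ contains the indicator of a set of density $1/121$. But Corollary 4.4.1 says that every cell has density at least $1/25$, a contradiction.

**Step 5: at most one line.** We now know that $\tilde\Sigma$ is zero or a single line. By symmetry, so is $\tilde\Sigma'$. They meet the same orbits, so after rotating the second partition we may assume $\tilde\Sigma=\tilde\Sigma'=\Lambda$.

Suppose $\Lambda=0$. By Lemma 4.3(b), the matching comes from a one-point tile or from $G_{4,2}$. The latter acts as the symmetry group of a four-cycle, that is, as $\mathbb Z_4\rtimes\{\pm1\}$. By Step 0, the matching is realized.

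Suppose $|\Lambda|=p$ and $T=0$. Since $k<p-1$, Lemma 4.3(b) and Theorem 4.5 show that the matching is realized.

It remains to treat $k=4$, $T\ne0$ and $|\Lambda|=p\ge7$. Choose $\chi\in\Sigma$ with $\tilde\chi\ne0$. For $q,q'\ne1$, the norm of $q+q'-2$ is $4$, $8$, $10$ or $16$, which is prime to $p$. So $(\chi,\chi)$ is free, and $2\chi$ is a nonzero element of $\Sigma\cap\Lambda$.

Apply Lemma 4.2(d) with $\Gamma=\mathcal O/m\mathcal O$, followed by Lemma 4.3(b) and Theorem 4.5. The resulting singleton cell shows that $V$ contains the indicator of a coset of $\Lambda^\perp$, which has density $1/p$.

The algebra $V_T$ comes from a partition of the four points of $A/2A$. This partition is trivial, consists of two pairs, or contains a singleton. Accordingly $\sigma=1$, $2$ or $4$, and in each case $V_T$ has a cell of density $1/\sigma$. The quotients $A/2A$ and $A/\Lambda^\perp$ have coprime orders. So this cell meets the coset above in a set of density $1/(p\sigma)$.

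Take a cell $C_j$ inside the intersection, with $x\in C_j$ and $y\in C'_j$. Since $X\Pi_{-1}$ is the matrix of the matching on $V_T$,
$$NX(y,x)\ge p\sigma,\qquad c_{-1}(y,x)=\sigma,\qquad c_{\pm i}(y,x)>0 .$$
The left side of (3) thus exceeds $(p+1)\sigma$. It is also at most $12\sigma$, so $p=7$.

Now $\mathcal O/7\mathcal O$ is a field, so $i\Lambda\cap\Lambda=0$. Let $g$ have linear part $q=\pm i$. Computing the trace in the orthonormal basis of characters gives
$$t(g)=\sum_{\chi\in\Sigma}\langle Xe_\chi,\ e_\chi\circ g^{-1}\rangle .$$
Each term has modulus at most $1$. It vanishes unless $q\chi\in\Sigma'$, which forces $\chi\in T$. Hence $t(g)\le\sigma$. The two other elements sending $x$ to $y$ have $t(g)\le s\le3\sigma$. The sum in (3) is therefore at most $8\sigma$, although it exceeds $(7+1)\sigma$. This contradiction completes the proof. ∎

The same tools handle arbitrary point groups once small primes are excluded.

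**Theorem 4.7 (General affine groups).** *If every prime factor of $|A|$ exceeds $|P|^3$, then $A\rtimes P$ is universal.*

*Proof.* We may assume $A\neq0$. Let $p$ be the least prime factor of $N$, and suppose a matching is unrealized. Fix $q$ with $\Sigma^q\ne\Sigma$, and fix $\psi\in\Sigma\setminus\Sigma^q$. Draw $\chi\in\Sigma^q$ and $j\in\mathbb Z_N^\times$ uniformly and independently.

For any $\eta\ne0$, the element $j\eta$ is uniform on the generators of $\langle\eta\rangle$, and there are at least $p-1$ of these. By (1), the pair $(\chi,j\psi)$ fails to be free with probability at most $(k-1)^2/(p-1)$. Whenever it is free, $\chi+j\psi\in\Sigma$.

For a fixed $\tau$, the equation $\chi+j\psi=\tau$ implies $j(1-q)\psi=(1-q)\tau$. This has probability at most $1/(p-1)$, and $j$ then determines $\chi$. So each $\tau$ occurs with probability at most $1/((p-1)|\Sigma^q|)$. It follows that
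$$|\Sigma|\ge\big(p-1-(k-1)^2\big)|\Sigma^q|>k^2(k-1)|\Sigma^q| .$$
There are at most $k-1$ such $q$, so $s<|\Sigma|/k^2$. Corollary 4.4.1 now gives $D<|\Sigma|/k$, which contradicts Lemma 4.2(a). ∎

**Corollary 4.7.1 (Zero padding).** *Let $P\le GL_d(\mathbb Z)$ be finite, let $Q\subset\mathbb Z^d$ be a finite window, and let $K\subset\mathbb R^Q$ be compact. Let $f:K\to\mathbb R$ be continuous and take equal values on images whose zero extensions differ by an element of $\mathbb Z^d\rtimes P$.*

*Let $n$ be a prime exceeding $|P|^3$ and the $\ell_\infty$-diameters of all the sets $Q-qQ$, $q\in P$. Then $f$ is a uniform limit of first-order $(\mathbb Z_n^d\rtimes P)$-networks applied to the zero-padded image.*

*Proof.* Suppose $z\mapsto qz+b$ carries one padded image to another. It sends each support point $z\in Q$ to a support point $z'\in Q$ with $z'-qz\equiv b\pmod n$. These differences all lie in $Q-qQ$, so they are equal as integer vectors. The two images therefore differ by an element of $\mathbb Z^d\rtimes P$.

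Thus $f$ defines a continuous function on the compact image of $K$ in the orbit space of the periodic grid. By Theorem 4.7, networks separate the points of that space. The Stone–Weierstrass argument in Lemma 4.1 finishes the proof. ∎

## 5 DISCUSSION

### 5.1 Where Networks Fail

Let $k\in\{3,4,6\}$ and let $n$ be arbitrary. A rotation $q\ne1$ fixes at most $|1-q|^2$ characters, and $\sum_q|1-q|^2=2k$. So an unrealized matching has at most $2k^2$ cells. With quarter turns, for example, an image with more than $32$ distinct values is separated from every image outside its orbit.

An unrealized matching also has $|\Sigma|\le2k^3$. By Lemma 4.2(b), this bounds the orders of its characters. Every image that is confused with an inequivalent one is therefore the repetition of a tile whose size is bounded independently of $n$.

Applying the cell bound to singleton cells shows that $G_{k,n}$ is 2-closed whenever $n^2>2k^2$. So the test of Maron et al. (2019) detects none of the failures on large grids until it is applied to a tile.

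### 5.2 Tensor Order, Activations and Channels

The orbit of the pair $(0,1)$ is regular for the permutation group induced by $G_{k,n}$. An invariant network with a regular hidden layer is universal (Ravanbakhsh, 2020). So the least tensor order giving universality is $1$ in the positive cases of Theorem 4.6 and $2$ in all the others.

The negative results hold for every activation. The positive results hold for every continuous nonpolynomial activation, since pointwise subnetworks can approximate the ReLU on compact sets. Allowing several input channels does not change the proof of Lemma 4.1.

### 5.3 GeneralizationLet $d\geq2$, and let a finite group $P\le GL_d(\mathbb Z)$ contain the quarter turn in the first two coordinates. Then $\mathbb Z_n^d\rtimes P$ is not universal if $4\mid n$ or $5\mid n$. To see this, take the tile given by $x_1+ix_2$ modulo $2+2i$ or $2+i$. Its orbitals are unions of those in cases (iii) and (i) of Theorem 4.6, so they are preserved by a transposition that is not affine. This covers square grids with reflections and cubic grids.

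Lemma 4.4 also applies beyond affine groups. Let a faithful transitive group have point stabilizers of order $h$, and suppose each nonidentity element fixes at most $\phi$ points. The nonidentity elements contribute at most $h\phi$ to the right side of (2). The proof of Corollary 4.4.1 then shows that an unrealized matching has at most $h^2\phi$ cells.

### 5.4 Limitations

The question of Maron et al. remains open for arbitrary permutation groups. It also remains open for grids with reflections, or in higher dimensions, at sizes covered by neither Theorem 4.7 nor Section 5.3. Our results allow filters of unrestricted support. They give no rates for width or depth, and they do not address training.

## 6 EXAMPLES

On the $5\times5$ periodic grid, let
$$u(x,y)=(x+2y)\bmod5\ \in\{0,1,2,3,4\},$$
and obtain $u'$ by exchanging the values $0$ and $1$. In either image, the four neighbors of a pixel carry exactly the four other values.

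A transposition of $\mathbb F_5$ is not affine, so no translation or rotation takes $u$ to $u'$. Nevertheless, every first-order network gives them the same output. By tiling, the same holds for all $n$ divisible by $5$. Table 2 applies Theorem 4.6 to several image sizes.

**Table 2: Is $G_{k,n}$ universal?**

| $n$ | 14 | 25 | 28 | 29 | 32 | 49 | 224 |
|---|---|---|---|---|---|---|---|
| $k=3$ | no | yes | no | yes | no | yes | no |
| $k=4$ | yes | no | no | yes | no | yes | no |
| $k=6$ | no | no | no | yes | no | no | no |

## 7 CONCLUSION

We determined when first-order networks are universal for the rotation groups of periodic planar grids and for all transitive groups of prime degree. On these grids, 2-closure becomes an exact criterion once it is required of every tile. For arbitrary point groups, an obstruction requires a small prime factor of the grid size, and zero padding to a large prime size gives universality for finite images.

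## References

- *A 2-closed permutation group with nonuniversal first-order invariant networks.* arXiv:2612.49868.
- Carlitz, L., Lewis, D. J., Mills, W. H., and Straus, E. G. (1961). Polynomials over finite fields with minimal value sets. *Mathematika*, 8.
- Cohen, T. and Welling, M. (2016). Group equivariant convolutional networks. *ICML*.
- Godsil, C. (1997). Compact graphs and equitable partitions. *Linear Algebra and its Applications*, 255.
- Grünbaum, F. A. and Moore, C. C. (1995). The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. *Acta Crystallographica A*, 51.
- Hoogeboom, E., Peters, J., Cohen, T., and Welling, M. (2018). HexaConv. *ICLR*.
- Karjol, P., Kashyap, R., and Prathosh, A. P. (2023). Neural discovery of permutation subgroups. *AISTATS*. arXiv:2309.05352.
- Maron, H., Fetaya, E., Segol, N., and Lipman, Y. (2019). On the universality of invariant networks. *ICML*. arXiv:1901.09342.
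- Morris, C. et al. (2019). Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*.
- Müller, P. (2005). Permutation groups of prime degree, a quick proof of Burnside's theorem. *Archiv der Mathematik*, 85.
- Muzychuk, M. and Ponomarenko, I. (2012). On pseudocyclic association schemes. *Ars Mathematica Contemporanea*, 5.
- Ravanbakhsh, S. (2020). Universal equivariant multilayer perceptrons. *ICML*. arXiv:2002.02912.
- Tinhofer, G. (1986). Graph isomorphism and theorems of Birkhoff type. *Computing*, 36.
- Weiler, M. and Cesa, G. (2019). General E(2)-equivariant steerable CNNs. *NeurIPS*.
- Xu, K., Hu, W., Leskovec, J., and Jegelka, S. (2019). How powerful are graph neural networks? *ICLR*.
- Zaheer, M. et al. (2017). Deep sets. *NeurIPS*.

## APPENDIX

The following is a special case of the theorem of Carlitz et al. (1961). We include a proof for completeness.

**Lemma A.1.** *Let $\ell\mid p-1$ with $2\ell\le p-1$. If a monic $f\in\mathbb F_p[x]$ of degree $\ell$ takes exactly $D=1+(p-1)/\ell$ values on $\mathbb F_p$, then $f=(x-a)^\ell+b$ for some $a,b\in\mathbb F_p$.*

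*Proof.* The case $\ell=1$ is immediate, so assume $\ell\ge2$. Then $D<p$. After adding a constant to $f$, we may assume that its distinct values $\gamma_1,\dots,\gamma_D$ sum to zero.

Put $F(Y)=\prod_j(Y-\gamma_j)$. Then $F(f)=(x^p-x)U$ for a polynomial $U$ of degree $\ell-1$. Taking logarithmic derivatives and using $\sum_j\gamma_j=0$ gives
$$\frac{U'}U-D\frac{f'}f=\frac1{x^p-x}+f'\Big(\frac{F'(f)}{F(f)}-\frac Df\Big)=\frac1{x^p-x}+\sum_j\frac{\gamma_j^2f'}{f^2(f-\gamma_j)} .$$
The right side has degree at most $-2\ell-1$. A nonzero rational function with denominator $Uf$ has degree at least $-2\ell+1$. Hence all three expressions vanish.

Multiplying the middle expression by $fF(f)$ gives $Uf=f'R(f)$, where $R(Y)=DF(Y)-YF'(Y)$. Comparing degrees shows that $R(Y)=\alpha Y+\beta$ with $\alpha\ne0$. Then $f$ divides $\beta f'$, so $\beta=0$ and $U=\alpha f'$.

Work over an algebraic closure. Each root of $U$ has multiplicity below $p$, so it is a pole of $U'/U=Df'/f$ and hence a root of $f$. Thus all $\ell-1$ roots of $f'$, counted with multiplicity, are roots of $f$.

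If $f$ has $e$ distinct roots, they account for exactly $\ell-e$ roots of $f'$. So $e=1$ and $f=(x-a)^\ell$. The coefficient of $x^{\ell-1}$ shows that $a\in\mathbb F_p$. ∎
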